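\documentclass[envcountsame,envcountsect]{llncs}

\usepackage{microtype}
\usepackage{mathtools,amssymb}
\usepackage{adjustbox}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LOCAL}{\ensuremath{\mathcal{LOCAL}}}
\newcommand{\CONGEST}{\ensuremath{\mathcal{CONGEST}}}
\newcommand{\myparagraph}[1]{\par\smallskip\noindent{\bf #1:~}}

\begin{document}
\sloppy
\title{The Round Complexity of Half-Approximating Max-Dicut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A random cut is a $1/2$-approximation for Max-Cut, and it needs no communication. We determine what the same ratio costs when the edges are directed. On $n$-vertex graphs of degree at most $\Delta$, a randomized $1/2$-approximation for Max-Dicut takes $\Theta(\min\{\log\Delta,\sqrt{\log n}\})$ rounds, in both the \LOCAL{} and the \CONGEST{} models. Here the ratio is in expectation, and the round bound must hold on every run. The previous bounds, due to Censor-Hillel, Levy and Shachnai, were $\tilde O(\Delta+\log^* n)$ in \CONGEST{} and $O(\log n)$ in \LOCAL.

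More generally, the ratio $1/2-\eps$ takes $\Theta(\min\{\log(1/\eps),\log\Delta,\sqrt{\log n}\})$ rounds, whenever this minimum exceeds an absolute constant. Our algorithm perturbs the outcome of gradient ascent by Cauchy sketches of random walks. Our lower bound holds even for bipartite graphs and with shared randomness. It hides the bipartition in a Gaussian field that orients the edges.
\end{abstract}

\section{Introduction}
In the Max-Dicut problem we are given a directed graph, and we look for a set of vertices $S$ that maximizes the number of edges going from $S$ to its complement. In the distributed version, the graph is also the communication network, and each vertex has to decide whether it belongs to $S$.

Censor-Hillel, Levy and Shachnai~\cite{CLS} studied this problem alongside Max-Cut. Their results show a sharp contrast between the two. For Max-Cut, independent coin flips give the ratio $1/2$. For Max-Dicut they give only $1/4$. To reach $1/2$, the paper~\cite{CLS} runs the double greedy algorithm of~\cite{BFNS} over the classes of a proper coloring, which takes $\tilde O(\Delta+\log^*n)$ rounds in the \CONGEST{} model. Alternatively, it decomposes the graph into clusters, which takes $O(\log n)$ rounds in the \LOCAL{} model. Kawarabayashi and Schwartzman~\cite{KS} later obtained the ratio $1/2-\eps$ in $O(1/\eps)$ rounds.

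Thus, every fixed ratio below $1/2$ is available in constant time, while a fixed ratio above $1/2$ is known to be out of reach in constant time, because of high-girth graphs (see, e.g.,~\cite{BE}). This leaves the threshold itself. \emph{How much communication does it take to recover, for directed edges, the ratio that is free for undirected ones?} As far as we know, even a constant number of rounds had not been ruled out.

We answer this question up to a constant factor, as a function of both $n$ and $\Delta$, and in both models.

\subsection{The Challenge}
The algorithm of~\cite{KS} saves time by discarding an $\eps$-fraction of the edges. Iterative methods converge faster, but they too leave an error after any finite number of steps. To reach $1/2$ we have to win this error back. A natural attempt is to correlate the decisions at the endpoints of a random matching. This affects only about a $1/\Delta$-fraction of the edges, so it gives no sublogarithmic bound in terms of $n$. Solving the problem inside clusters affects more edges, but it requires large messages.

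For a lower bound, the usual approach compares a bipartite graph with a locally identical graph that has no large cut. With balanced orientations, their optimal values are about $1/2$ and slightly \emph{more} than $1/4$ of the edges, which says nothing about the ratio $1/2$. To go below $1/2$, the edges of the bipartite graph must lean from one side to the other. But then the difference between the out-degree and the in-degree of a vertex carries information about its side. We need to mask this information with noise that a local algorithm can neither filter out nor turn into a larger cut.

\subsection{Our Contribution}
Our main result is the following. The case $\eps=0$ is included, with $\log(1/0)=\infty$.

\begin{theorem}\label{thm:main}
Let $0\le\eps<1/2$, and suppose that
\[
L=\min\bigl\{\log(1/\eps),\ \log\Delta,\ \sqrt{\log n}\bigr\}
\]
exceeds a sufficiently large absolute constant. Then $\Theta(L)$ rounds, in the worst case over the random bits, are necessary and sufficient for finding a dicut of expected size at least $(1/2-\eps)\OPT$ in $n$-vertex graphs of degree at most $\Delta$. The upper bound holds in the \CONGEST{} model with private randomness. The lower bound holds in the \LOCAL{} model with shared randomness, even for bipartite graphs.
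\end{theorem}

The algorithm combines two procedures. Fix an optimal solution, and let $U$ be the number of edges, out of $m$, whose endpoints lie on the same side of it. The first procedure makes $T$ steps of projected gradient ascent on the expected size of the dicut. It reaches the value $\OPT/2+U/8-O(2^{-T}m)$, so it suffices unless the graph is almost bipartite. The second procedure adds a random perturbation of mean zero, built from random walks of lengths $T$ and $T+1$. The perturbation costs at most $U/8$, and it gains $\Omega(m/T)\cdot\max\{1/\Delta,n^{-1/(T+1)}\}$. The terms involving $U$ cancel. The gain exceeds the error $O(2^{-T}m)$ once $T$ is a large enough multiple of $\log\Delta$ or of $\sqrt{\log n}$.

For the lower bound, we construct two random graphs whose edges are oriented according to a Gaussian field on the vertices. In one graph the field is a sum of components that are positively correlated along the edges. The other graph is bipartite, and its field has one more component, which alternates between the sides. We choose the variances so that the two fields have the same covariance up to distance $2T+5$. A centered Gaussian field is determined by its covariance, so this fools all $T$-round algorithms at once. Table~\ref{tab:results} compares the results with earlier work.

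\begin{table}
\caption{Randomized distributed approximation of Max-Dicut.}\label{tab:results}
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{|c|c|c|c|c|}
\hline
Rounds & Model & Graph & Ratio & Source\\
\hline
$\tilde O(\Delta+\log^*n)$ & \CONGEST & any & $1/2$ & \cite{CLS}\\
$O(\log n/\eps)$ & \LOCAL & any & $1-\eps$ & \cite{CLS}\\
$O(1/\eps)$ & \CONGEST & any & $1/2-\eps$ & \cite{KS}\\
$O(\log(1/\eps))$ & \CONGEST & any & $1/2-\eps$ & essentially \cite{EN}; Section~\ref{sec:grad}\\
\hline
$O(\min\{\log\Delta,\sqrt{\log n}\})$ & \CONGEST & any & $1/2$ & new, Theorem~\ref{thm:half}\\
$\Omega(\min\{\log(1/\eps),\log\Delta,\sqrt{\log n}\})$ & \LOCAL & bipartite & $1/2-\eps$, $\eps\ge0$ & new, Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\end{adjustbox}
\end{table}

\subsection{Background and Related Work}
Feige and Jozeph~\cite{FJ} studied \emph{oblivious} algorithms for Max-Dicut, in which a vertex looks only at the ratio between its out-degree and its in-degree. These algorithms reach $0.483$, but stay bounded away from $1/2$. Bamas and Esperet~\cite{BE} studied local algorithms for cuts and dicuts in regular graphs. The local algorithm of~\cite{CLS} has also become a tool for streaming algorithms~\cite{SSSV,ABFS,Vel}.

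The closest work in technique is by Ene and Nguyen~\cite{EN}. They show that $\Theta(\log(1/\eps))$ rounds of \emph{value queries} are needed, in the worst case, for a $(1/2-\eps)$-approximation of unconstrained submodular maximization. Their algorithm keeps the probabilities in $[1/4,3/4]$, and it uses a quadratic slack term to get a geometrically decreasing error. Section~\ref{sec:grad} relies on the same two ideas. Moreover, for the dicut function their method can be run with one communication round per iteration, given a shared choice of the iterate to be rounded. We therefore do not regard the $O(\log(1/\eps))$ upper bound as new. We give a short analysis of plain gradient ascent because we need the additional term $U/8$. The lower bound of~\cite{EN} also uses a directed graph with hidden labels. It applies to a smoothed cut function given by an oracle, and it does not cover algorithms that see entire neighborhoods.

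Kuhn, Moscibroda and Wattenhofer~\cite{KMW} proved a lower bound of $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$ rounds for approximating vertex cover and related problems. Khoury and Schild~\cite{KhS} proved $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ for maximal matching, using round elimination. Our bound has the latter form, but it is proved by indistinguishability.

Several of our ingredients are standard in other settings. Rounding with probabilities in $[1/4,3/4]$ goes back to Trevisan~\cite{Tre}. Kale and Seshadhri~\cite{KaS} compare walks of even and odd length to approximate Max-Cut. Cauchy sketches are due to Indyk~\cite{Ind}, and their trigonometric form to Rahimi and Recht~\cite{RR}. Comparing walks from adjacent vertices by entropy increments is a classical method~\cite{KV}. The lower bound draws on Gaussian noise graphs~\cite{OW}, on moment matching~\cite{WY}, and on inhomogeneous random graphs~\cite{BJR}.

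\section{Preliminaries}
Let $G=(V,E)$ be a directed graph without loops, with $n$ vertices and $m$ edges. The \emph{dicut} of $S\subseteq V$ is the set of edges $(u,v)$ with $u\in S$ and $v\notin S$. We write $\OPT$, or $\OPT(G)$, for the largest size of a dicut. A uniformly random set shows that $\OPT\ge m/4$. Degrees, distances and walks ignore the directions of the edges. Logarithms written as $\log$ are to base $2$.

Given $y\in[-1,1]^V$, let each vertex $v$ join $S$ independently with probability $(1+y_v)/2$. We call this \emph{rounding} $y$. The expected size of the dicut is
\[
F(y)=\frac14\sum_{(u,v)\in E}(1+y_u)(1-y_v).
\]

Our algorithms ignore isolated vertices. Let $P$ be the transition matrix of the walk that follows a uniformly random incident edge, and let $b_v=(\deg^{\rm out}(v)-\deg^{\rm in}(v))/\deg(v)$. We use the inner product $\ip{x}{y}=\sum_v\deg(v)x_vy_v$ and its norm $\|\cdot\|$. With respect to this product, $P$ is self-adjoint and has norm at most $1$. Expanding $F$ gives
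\begin{equation}\label{eq:H}
4F(y)=m+H(y),\qquad\text{where}\quad H(y)=\ip{b}{y}-\tfrac12\ip{y}{Py}.
\end{equation}

The \emph{overlap} of two probability vectors is $\ov(p,q)=\sum_w\min\{p_w,q_w\}$. We use the Bretagnolle--Huber inequality~\cite[Lemma~2.6]{Tsy}:
\begin{equation}\label{eq:BH}
\ov(p,q)\ge\tfrac12e^{-\mathrm{KL}(p\|q)},\qquad\text{where}\quad\mathrm{KL}(p\|q)=\sum_wp_w\ln(p_w/q_w).
\end{equation}

\myparagraph{Model}
Computation proceeds in synchronous rounds, and every edge carries messages in both directions. Messages are unbounded in the \LOCAL{} model and have $O(\log n)$ bits in the \CONGEST{} model. The graph need not be connected. Initially, a vertex knows $n$, an upper bound $\Delta$ on the degrees, its own identifier, the identifiers of its neighbors, and the directions of its edges. A \emph{$T$-round algorithm} stops within $T$ rounds on every run. As in~\cite{CLS,KS}, it is an \emph{$\alpha$-approximation} if, on every input $G$, the expected size $\ALG(G)$ of its dicut is at least $\alpha\cdot\OPT(G)$.

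\section{Gradient-Based Algorithms}
In this section we prove the upper bounds.\footnote{The proofs also apply to positive edge weights: read all edge counts, sums over edges and degrees as weighted, and let $\Delta$ bound the number of neighbors.} Throughout, we fix an optimal set $S^*$. An edge is \emph{internal} if both or neither of its endpoints are in $S^*$, and $U$ denotes the number of internal edges. The dicut of $V\setminus S^*$ has at most $\OPT$ edges, so
\begin{equation}\label{eq:mU}
m\le2\OPT+U.
\end{equation}

\subsection{A Deterministic Fractional Algorithm}\label{sec:grad}
We start from the uniformly random cut $y^0=0$, and follow the gradient of $H$ inside the box $B=[-\frac12,\frac12]^V$. Let $\clip(t)$ be the point of $[-\frac12,\frac12]$ that is closest to $t$. Applied to every coordinate, $\clip$ is the projection onto $B$ in the norm $\|\cdot\|$. The pseudocode appears in Algorithm~\ref{alg:grad}.

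\begin{algorithm}
\caption{Distributed Gradient Ascent, \emph{code for vertex $v$}}\label{alg:grad}
\begin{algorithmic}[1]
\State $y^0_v\gets0$
\For{$t=0$ to $T-1$}
\State send $y^t_v$ to all neighbors
\State $y^{t+1}_v\gets\clip\bigl(y^t_v+b_v-(Py^t)_v\bigr)$
\EndFor
\State output $y^T_v$
\end{algorithmic}
\end{algorithm}

The function $H$ need not be concave. We compare it with the smaller function
\[
\Gamma(y)=H(y)-\tfrac12\|y\|^2=\ip{b}{y}-\tfrac12\ip{y}{(I+P)y},
\]
which is concave. Define $z\in B$ by $z_v=\frac12$ for $v\in S^*$, and $z_v=-\frac12$ otherwise.

\begin{lemma}\label{lem:proxy}
It holds that $m+\Gamma(z)=2\OPT+U/2$.
\end{lemma}
\begin{proof}
We have $m+\Gamma(z)=\sum_{(u,v)\in E}\bigl(1+z_u-z_v-\frac12(z_u+z_v)^2\bigr)$. An edge contributes $2$ if it leaves $S^*$, $0$ if it enters $S^*$, and $\frac12$ if it is internal.\qed
\end{proof}

Consider the potential $\Phi(y)=\ip{y}{z}-\frac12\|y\|^2$. The next lemma shows that it at least doubles in every step, as long as $H$ stays below $\Gamma(z)$.

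\begin{lemma}\label{lem:step}
Let $y\in B$ and $y'=\clip(y+b-Py)$. Then $H(y')\ge H(y)$, and
\[
\Phi(y')\ge2\Phi(y)+\Gamma(z)-H(y').
\]
\end{lemma}
\begin{proof}
Since $y'$ is a projection onto a convex set,
\begin{equation}\label{eq:proj}
\ip{y+b-Py-y'}{w-y'}\le0\qquad\text{for all }w\in B.
\end{equation}
Taking $w=y$ gives $\ip{b-Py}{y'-y}\ge\|y'-y\|^2$. Hence
\[
H(y')-H(y)=\ip{b-Py}{y'-y}-\tfrac12\ip{y'-y}{P(y'-y)}\ge0.
\]
Let $\nabla=b-y-Py$ be the gradient of $\Gamma$ at $y$. The spectrum of $I+P$ lies in $[0,2]$, so
\[
\Gamma(z)\le\Gamma(y)+\ip{\nabla}{z-y},\qquad
\Gamma(y')\ge\Gamma(y)+\ip{\nabla}{y'-y}-\|y'-y\|^2.
\]
We subtract these inequalities, and apply~\eqref{eq:proj} with $w=z$:
\begin{align*}
\Gamma(z)-\Gamma(y')&\le\ip{\nabla}{z-y'}+\|y'-y\|^2\\
&\le\ip{y'-2y}{z-y'}+\|y'-y\|^2=\ip{y'-2y}{z}+\|y\|^2.
\end{align*}
Subtracting $\frac12\|y'\|^2$ from both sides gives $\Gamma(z)-H(y')\le\Phi(y')-2\Phi(y)$.\qed
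\end{proof}

\begin{theorem}\label{thm:grad}
For every $T\ge1$, Distributed Gradient Ascent outputs $y^T\in B$ with
\[
F(y^T)\ \ge\ \frac{\OPT}2+\frac U8-\frac m{16(2^T-1)}\ \ge\ \Bigl(\frac12-\frac1{8(2^T-1)}\Bigr)\OPT.
\]
\end{theorem}
\begin{proof}
Let $\beta=\Gamma(z)-H(y^T)$. The two parts of Lemma~\ref{lem:step} give $\Phi(y^{t+1})\ge2\Phi(y^t)+\beta$ for all $t<T$. As $\Phi(y^0)=0$, we get $\Phi(y^T)\ge(2^T-1)\beta$. On the other hand, $\Phi(y)\le\frac12\|z\|^2=m/4$ for every $y$. Thus $\beta\le m/(4(2^T-1))$. The first inequality now follows from~\eqref{eq:H} and Lemma~\ref{lem:proxy}, and the second from~\eqref{eq:mU}.\qed
\end{proof}

\subsection{A Random Perturbation}
We next construct bounded random variables of mean zero that are negatively correlated along an average edge, provided that $U$ is small.

Let $p_v^t$ be the distribution of the walk from $v$ after $t$ steps. If the graph is almost bipartite and $u,v$ are typical neighbors, then $p_u^t$ and $p_v^t$ have almost no overlap. In contrast, $p_u^{T+1}$ and $p_v^T$ overlap noticeably, on average, in every graph. The following two lemmas make this precise.

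\begin{lemma}\label{lem:same}
For every $t\ge0$, it holds that $\sum_{(u,v)\in E}\ov(p_u^t,p_v^t)\le(2t+1)U$.
\end{lemma}
\begin{proof}
Let $q_v$ be the probability that the $t$-step walk from $v$ uses an internal edge. A walk that avoids internal edges changes sides in every step. If $(u,v)$ is not internal, then such walks from $u$ and from $v$ end on opposite sides, and so $\ov(p_u^t,p_v^t)\le q_u+q_v$. The sum is therefore at most $U+\sum_v\deg(v)q_v$. If the walk starts at $v$ with probability $\deg(v)/2m$, then each of its steps uses a uniformly random edge. By the union bound, $\sum_v\deg(v)q_v\le2m\cdot tU/m$.\qed
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\kappa=\max\{1/\Delta,\ n^{-1/(T+1)}\}$. Then
\[
\sum_{(u,v)\in E}\bigl(\ov(p_u^{T+1},p_v^T)+\ov(p_u^T,p_v^{T+1})\bigr)\ge\kappa m.
\]
\end{lemma}
\begin{proof}
Let $X_0,X_1,\dots$ be the stationary walk, and let $h_t$ be the conditional entropy of $X_t$ given $X_0$, in nats. By stationarity and the Markov property,
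\[
h_{t+1}-h_t=I(X_1;X_{t+1}\mid X_0)=\E\,\mathrm{KL}\bigl(p^t_{X_1}\,\big\|\,p^{t+1}_{X_0}\bigr).
\]
By the data processing inequality, this mutual information is non-increasing in $t$. Since $h_0=0$, $h_1\le\ln\Delta$ and $h_{T+1}\le\ln n$, we obtain
\[
h_{T+1}-h_T\le\min\{h_1,\ h_{T+1}/(T+1)\}\le\ln(1/\kappa).
\]
The sum in the lemma equals $2m\,\E\ov(p^T_{X_1},p^{T+1}_{X_0})$. By~\eqref{eq:BH} and Jensen's inequality, it is at least $m\exp(-(h_{T+1}-h_T))\ge\kappa m$.\qed
\end{proof}

The distributions $p_v^t$ are too large to send, but one number per round suffices to turn their overlaps into correlations. Each vertex $w$ draws an independent standard Cauchy variable $c_w$. After $t$ rounds of averaging over neighbors, $v$ knows $(P^tc)_v=p_v^t\cdot c$. Define
\begin{equation}\label{eq:zeta}
\zeta_v=\tfrac12\bigl(\sin(p_v^T\cdot c)-\sin(p_v^{T+1}\cdot c)\bigr).
\end{equation}

\begin{lemma}\label{lem:zeta}
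For every $v$ we have $|\zeta_v|\le1$ and $\E\zeta_v=0$. Furthermore,
\[
\sum_{(u,v)\in E}\E[\zeta_u\zeta_v]\le\frac{(T+1)U}2-\frac{\kappa m}{30}.
\]
\end{lemma}
\begin{proof}
The bound $|\zeta_v|\le1$ is clear, and $\E\zeta_v=0$ because $c$ and $-c$ have the same distribution. For every vector $a$, the characteristic function of the Cauchy distribution gives $\E\cos(a\cdot c)=\exp(-\sum_w|a_w|)$. For probability vectors $p,q$ we have $\sum_w|p_w-q_w|=2-2\ov(p,q)$ and $\sum_w|p_w+q_w|=2$. Hence
\[
\E[\sin(p\cdot c)\sin(q\cdot c)]=\frac{\E\cos((p-q)\cdot c)-\E\cos((p+q)\cdot c)}2=\frac{e^{2\ov(p,q)}-1}{2e^2}.
\]
This value lies between $\ov(p,q)/e^2$ and $\ov(p,q)/2$. Now expand $\zeta_u\zeta_v$ into four products. We bound the two products with a plus sign by Lemma~\ref{lem:same}, and the two with a minus sign by Lemma~\ref{lem:shift}:
\[
\sum_{(u,v)\in E}\E[\zeta_u\zeta_v]\le\frac14\Bigl(\frac{(2T+1)U+(2T+3)U}2-\frac{\kappa m}{e^2}\Bigr).
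\]
The lemma follows, as $4e^2<30$.\qed
\end{proof}

\subsection{A Randomized $1/2$-Approximation Algorithm for Max-Dicut}
Algorithm~\ref{alg:half} adds the perturbation to the fractional solution and rounds the sum. There is room to do so, because $y^T$ lies in $B$.

\begin{algorithm}
\caption{Perturbed Max-Dicut, \emph{code for vertex $v$}}\label{alg:half}
\begin{algorithmic}[1]
\State $T\gets\max\bigl\{18,\ \bigl\lceil\min\{2\log\Delta,\sqrt{2\log n}\}\bigr\rceil\bigr\}$
\State compute $y_v^T$ by Distributed Gradient Ascent
\State draw a standard Cauchy variable $c_v$
\For{$t=0$ to $T$}
\State send $(P^tc)_v$ to all neighbors, and compute $(P^{t+1}c)_v$
\EndFor
\State $\tilde y_v\gets y_v^T+\zeta_v/\sqrt{T+1}$, where $\zeta_v$ is given by~\eqref{eq:zeta}
\State join $S$ with probability $(1+\tilde y_v)/2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:half}
Perturbed Max-Dicut can be implemented in $O(T)=O(1+\min\{\log\Delta,\sqrt{\log n}\})$ rounds in the \CONGEST{} model, so that the expected size of its dicut is at least $\OPT/2+2^{-T}m/20$.
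\end{theorem}
\begin{proof}
Assume first that real numbers are sent exactly. Since $T\ge3$, we have $\tilde y\in[-1,1]^V$. The vector $y^T$ is deterministic and $\E\zeta=0$. Thus, by Theorem~\ref{thm:grad} and Lemma~\ref{lem:zeta},
\begin{align*}
\E F(\tilde y)&=F(y^T)-\frac1{4(T+1)}\sum_{(u,v)\in E}\E[\zeta_u\zeta_v]\\
&\ge\frac{\OPT}2+\frac U8-\frac m{16(2^T-1)}-\frac U8+\frac{\kappa m}{120(T+1)}.
\end{align*}
The choice of $T$ ensures that $\kappa\ge2^{-T/2}$. Since $T\ge18$, we also have $20(T+1)\le2^{T/2}$ and $16(2^T-1)\ge15\cdot2^T$. Therefore
\[
\E F(\tilde y)\ge\frac{\OPT}2+\Bigl(\frac16-\frac1{15}\Bigr)2^{-T}m=\frac{\OPT}2+\frac{2^{-T}m}{10}.
\]

To bound the message size, let $\rho=2^{-2T-8}$. Truncate each $c_v$ to $[-n/\rho,n/\rho]$, and replace every transmitted number by the nearest multiple of $\rho$. A message then has $O(\log n+T)=O(\log n)$ bits. The probability that some $c_v$ is truncated is at most $\rho$. Suppose that none is. In the maximum norm, a gradient step is $2$-Lipschitz and $P$ is $1$-Lipschitz. So each coordinate of $y^T$ changes by at most $2^T\rho$, and each coordinate of $\zeta$ by at most $(T+1)\rho\le2^T\rho$. On $[-1,1]^V$, the function $F$ is $m$-Lipschitz in the maximum norm. The total expected loss is thus at most $(2^{T+1}+1)\rho m\le2^{-T}m/20$.\qed
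\end{proof}

\section{A Matching \LOCAL{} Lower Bound}
In this section we show that $T$ rounds cannot give the ratio $1/2-\gamma$, where $\gamma=2^{-O(T+1)}$. Fix an integer $T\ge0$, and set
\begin{equation}\label{eq:par}
k=2T+6,\qquad\gamma=10^{-6}\cdot44^{-k},\qquad d=\gamma^{-2},\qquad N=(2d)^k.
\end{equation}
Let $n\ge N^3$ and $M=nd/2$. Our graphs will have average degree about $d$, and about $M$ edges. Since $d\ge10^{12}$ and $6\le k\le\ln d$, these parameters satisfy
\begin{equation}\label{eq:small}
\frac{4^k}{\sqrt n}\le\gamma,\qquad\frac{d\,4^kN^2}n\le\gamma,\qquad\frac{N^2}n+Ne^{-d/3}\le\gamma.
\end{equation}
In this section, $|a|$ denotes the Euclidean norm of a vector $a\in\mathbb R^k$.

\subsection{Two Random Graphs}
Let $\lambda_j=\frac12+\frac j{4k}$ for $j=1,\dots,k$, so that $\frac12\le\lambda_j\le\frac34$. These will be the correlations of $k$ Gaussian components along an edge. We first show that they can hide a component of correlation $-1$ whose variance is $2^{-O(k)}$.

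\begin{lemma}\label{lem:moments}
There are $\eta\in[44^{-k},1]$ and $a^0,a^1\in\mathbb R^k$, with $|a^0|^2=1$ and $|a^1|^2=1-\eta$, such that
\[
\sum_j(a^0_j)^2\lambda_j^r=\sum_j(a^1_j)^2\lambda_j^r+\eta(-1)^r\qquad\text{for }r=0,\dots,k-1.
\]
\end{lemma}
\begin{proof}
Let $\ell_j=\prod_{i\ne j}\frac{-1-\lambda_i}{\lambda_j-\lambda_i}$. Lagrange interpolation gives $\sum_j\ell_j\lambda_j^r=(-1)^r$ for $0\le r<k$. In particular, $\sum_j\ell_j=1$. Also,
\[
\sum_j|\ell_j|\le\sum_j\frac{(8k)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(16k)^{k-1}}{(k-1)!}\le(16e)^k\le44^k.
\]
Write $\ell_j^\pm=\max\{\pm\ell_j,0\}$. Take $\eta=1/\sum_j\ell_j^+$, $a_j^0=(\eta\ell_j^+)^{1/2}$ and $a_j^1=(\eta\ell_j^-)^{1/2}$.\qed
\end{proof}

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. For $x,x'\in\mathbb R^k$, let $K(x,x')$ be the density at $x'$ of the Gaussian distribution $\mathcal N(\Lambda x,I-\Lambda^2)$ with respect to the standard one, $\mathcal N(0,I)$. Mehler's formula states that
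\[
K(x,x')=\prod_{j=1}^k\sum_{r\ge0}\lambda_j^r\,\mathrm{h}_r(x_j)\mathrm{h}_r(x_j'),
\]
where the $\mathrm{h}_r$ are the orthonormal Hermite polynomials. Thus $K$ is a positive, symmetric and positive semidefinite kernel. For independent standard Gaussian vectors $x,x'$, it satisfies
\begin{equation}\label{eq:K}
\E K(x,x)=\prod_j\frac1{1-\lambda_j}\le4^k,\qquad\E K(x,x')^2=\prod_j\frac1{1-\lambda_j^2}\le4^k.
\end{equation}

We define two random directed multigraphs $G_0$ and $G_1$ on the vertex set $\{1,\dots,n\}$. Each vertex $v$ gets a hidden \emph{label} $(x_v,s_v)$, where $x_v\sim\mathcal N(0,I)$ and $s_v$ is a uniform sign. We also draw one global variable $g\sim\mathcal N(0,1)$. All these variables are independent. Write $K_{uv}=K(x_u,x_v)$, and define
\begin{align*}
\text{in }G_0:\qquad&W_{uv}=K_{uv},&&\xi_v=a^0\cdot x_v;\\
\text{in }G_1:\qquad&W_{uv}=K_{uv}(1-s_us_v),&&\xi_v=a^1\cdot x_v+\sqrt\eta\,g\,s_v.
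\end{align*}
Let $\psi_v=\sin\xi_v$ and $\delta=\sqrt\eta/288$. Given the labels and $g$, the numbers of edges from $u$ to $v$, for $u\ne v$, are independent Poisson variables with means
\[
\mu_{uv}=\frac d{2n}\,W_{uv}\bigl(1+\delta(\psi_u-\psi_v)\bigr).
\]
In both models $\mu_{uv}+\mu_{vu}=\frac dnW_{uv}$, and $W_{uv}$ has conditional mean $1$ given the label of $u$. The expected number of edges is therefore $(1-\frac1n)M$. Note that $G_1$ is bipartite, since $W_{uv}=0$ when $s_u=s_v$.

\subsection{The Optimal Values}
We show that the bias in the orientations adds a term of order $\delta\sqrt\eta$ to the optimum in $G_1$, but only a term of order $\delta^2$ in $G_0$.

\begin{lemma}\label{lem:yes}
It holds that $\E\,\OPT(G_1)\ge M\bigl(\frac12+\frac18\delta\sqrt\eta-\gamma\bigr)$.
\end{lemma}
\begin{proof}
Let $S$ consist of the vertices $v$ for which $s_v$ is the sign of $\sin(\sqrt\eta g)$. Condition on $g$ and on the signs. For $u\in S$ and $v\notin S$ we have $W_{uv}=2K_{uv}$, and
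\[
\E[K_{uv}\psi_u]=\E\psi_u=e^{-(1-\eta)/2}|\sin(\sqrt\eta g)|=-\E\psi_v=-\E[K_{uv}\psi_v].
\]
Given $g$, an ordered pair has $u\in S$ and $v\notin S$ with probability $\frac14$. Hence the expected size of the dicut of $S$ is
\[
\Bigl(1-\frac1n\Bigr)M\Bigl(\frac12+\delta e^{-(1-\eta)/2}\,\E|\sin(\sqrt\eta g)|\Bigr).
\]
With probability at least $0.48$ we have $\frac12\le|g|\le\frac32$, and then $|\sin(\sqrt\eta g)|\ge\sin(\sqrt\eta/2)\ge0.47\sqrt\eta$. Finally, $e^{-1/2}\cdot0.48\cdot0.47>\frac18$ and $\frac1n\le\gamma$.\qed
\end{proof}

\begin{lemma}\label{lem:no}
It holds that $\E\,\OPT(G_0)\le M\bigl(\frac14+9\delta^2+5\gamma\bigr)$.
\end{lemma}
\begin{proof}
We first write $\psi$ as the image of a bounded function under the kernel $K$. Let $\bar a=\Lambda^{-1}a^0$, so that $|\bar a|\le2$, and let $\varphi_v=e^{(|\bar a|^2-1)/2}\sin(\bar a\cdot x_v)$. If $x'\sim\mathcal N(\Lambda x_u,I-\Lambda^2)$, then $\bar a\cdot x'$ is Gaussian with mean $\xi_u$ and variance $|\bar a|^2-1$. Therefore
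\begin{equation}\label{eq:phi}
\E[K_{uv}\varphi_v\mid x_u]=\psi_u\qquad\text{for }v\ne u.
\end{equation}
Also, $|\psi_u-\varphi_v|\le1+e^{3/2}<6$ for all $u,v$. Set
\[
\chi_v=\varphi_v-\psi_v,\qquad r_u=\sum_vK_{uv}(\psi_u-\varphi_v).
\]
Given $x_u$, the terms of $r_u$ with $v\ne u$ are independent, and by~\eqref{eq:phi} they have mean zero. So~\eqref{eq:K} gives $\E|r_u|\le6\cdot4^k+6\sqrt{4^kn}\le12\cdot4^k\sqrt n$.

For $y\in\{\pm1\}^n$, let $f(y)$ be the size of the dicut of $\{v:y_v=1\}$, and let $\mu(y)$ be its expectation given the labels. Write $\mathbf K$ for the matrix $(K_{uv})$. In the following sums we may include the pairs with $u=v$, because $(1+y_u)(1-y_u)=0$. By the symmetry of $\mathbf K$,
\begin{align*}
\frac{4n^2}M\,\mu(y)&=\sum_{u,v}K_{uv}\bigl(1+\delta(\psi_u-\psi_v)\bigr)(1+y_u)(1-y_v)\\
&=\sum_{u,v}K_{uv}\bigl(1-y_uy_v+2\delta y_u(\psi_u-\psi_v)\bigr)\\
&=\sum_{u,v}K_{uv}-y^\top\mathbf Ky+2\delta\,y^\top\mathbf K\chi+2\delta\sum_uy_ur_u.
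\end{align*}
Since $\mathbf K$ is positive semidefinite and has positive entries,
\[
-y^\top\mathbf Ky+2\delta\,y^\top\mathbf K\chi\le\delta^2\chi^\top\mathbf K\chi\le36\delta^2\sum_{u,v}K_{uv}.
\]
We have $\E\sum_{u,v}K_{uv}\le n^2+4^kn$. Using $\delta\le\frac16$ and~\eqref{eq:small}, we conclude that
\[
\E\max_y\mu(y)\le\frac M4\Bigl((1+36\delta^2)\Bigl(1+\frac{4^k}n\Bigr)+\frac{24\delta\,4^k}{\sqrt n}\Bigr)\le M\Bigl(\frac14+9\delta^2+2\gamma\Bigr).
\]

It remains to bound the fluctuations. Given the labels, $f(y)$ is a Poisson variable with mean $\mu(y)\le\bar\mu$, where $\bar\mu=\sum_{u\ne v}\mu_{uv}$. The conditional expectation of $e^{\gamma(f(y)-\mu(y))}$ is thus $e^{\mu(y)(e^\gamma-1-\gamma)}\le e^{\gamma^2\bar\mu}$. Summing over the $2^n$ vectors $y$ and applying Jensen's inequality gives
\[
\E\max_y\bigl(f(y)-\mu(y)\bigr)\le\frac{n\ln2}\gamma+\gamma\,\E\bar\mu\le3\gamma M,
\]
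where we used $n=2\gamma^2M$. The lemma follows by adding the last two bounds.\qed
\end{proof}

\subsection{The Local Views}
We now show that the two graphs look almost the same around an edge. The reason is the following exact identity.

\begin{lemma}\label{lem:tree}
Let $\tau$ be an oriented tree of diameter less than $k$ on a subset of $\{1,\dots,n\}$. Then $\E\prod_{(u,v)\in\tau}\mu_{uv}$ is the same in both models.
\end{lemma}
\begin{proof}
The product $\prod_{(u,v)\in\tau}W_{uv}$ is a probability density with respect to the distribution of the labels. Under this density the labels form a stationary Markov chain indexed by $\tau$, independent of $g$. Along an edge, $x$ moves to a sample from $\mathcal N(\Lambda x,I-\Lambda^2)$. So the $k$ coordinates of $x$ are independent centered Gaussian fields on $\tau$, and the $j$th field has covariance $\lambda_j^r$ between vertices at distance $r$.

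In the model $G_1$, the signs under this density are independent of the vectors $x_v$, and they form one of the two proper $2$-colorings of $\tau$. Hence $(gs_v)_{v\in\tau}$ is one more independent centered Gaussian field, with covariance $(-1)^r$.

In both models, then, $(\xi_v)_{v\in\tau}$ is a centered Gaussian vector under this density. By Lemma~\ref{lem:moments} the covariance matrices coincide, and so do the distributions. The remaining factors $\frac d{2n}(1+\delta(\psi_u-\psi_v))$ depend only on this vector.\qed
\end{proof}

A \emph{pattern} is an oriented tree $\tau$ on a subset of $\{1,\dots,n\}$, with a distinguished \emph{root edge}, in which every vertex has degree at most $2d$ and depth at most $T+2$. Here the depth is the distance to the nearer endpoint of the root edge. A pattern has at most $N$ vertices, and its diameter is at most $2T+5<k$. Let $J=J(\tau)$ be the set of its vertices of depth at most $T+1$.

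The pattern \emph{occurs} in a multigraph if the edges incident to $J$ are exactly the edges of $\tau$, each with multiplicity one. Every edge is the root of at most one occurring pattern. Let $\pi_i(\tau)$ be the probability that $\tau$ occurs in $G_i$.

\begin{lemma}\label{lem:views}
It holds that $\sum_\tau\min\{\pi_0(\tau),\pi_1(\tau)\}\ge(1-3\gamma)M$.
\end{lemma}
\begin{proof}
Define $Q(\tau)=e^{-d|J|}\,\E\prod_{(u,v)\in\tau}\mu_{uv}$. By Lemma~\ref{lem:tree}, $Q$ does not depend on the model. It therefore suffices to prove that
\begin{gather}
(1-\gamma)M\le\sum_\tau Q(\tau)\le M,\label{eq:Q1}\\
\sum_\tau\max\{Q(\tau)-\pi_i(\tau),0\}\le\gamma M\qquad\text{for }i=0,1.\label{eq:Q2}
\end{gather}
Let $\sigma$ be a pattern with its edge directions removed, and let $|\sigma|$ be its number of vertices. Since $\mu_{uv}+\mu_{vu}=\frac dnW_{uv}$, the sum of $Q(\tau)$ over the orientations $\tau$ of $\sigma$ equals $Q(\sigma):=e^{-d|J|}(d/n)^{|\sigma|-1}$.

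We start with~\eqref{eq:Q1}. Let $n_v$ be the number of children of $v\in J$, so that $\sum_{v\in J}n_v=|\sigma|-2$. There are $2\prod_{v\in J}n_v!$ ways to order the endpoints of the root edge and the children of every vertex. An ordered tree with unnamed vertices, which we call a \emph{shape}, can be given names in $n(n-1)\cdots(n-|\sigma|+1)$ ways. Thus
\[
\sum_\sigma Q(\sigma)=M\sum_{\text{shapes}}\frac{n(n-1)\cdots(n-|\sigma|+1)}{n^{|\sigma|}}\prod_{v\in J}\frac{e^{-d}d^{n_v}}{n_v!}.
\]
The first fraction lies between $1-N^2/n$ and $1$. The product over $J$ is the probability of obtaining the shape from two independent Poisson$(d)$ branching processes, run to depth $T+2$. These processes yield one of our shapes unless some vertex has at least $2d$ children. For a single vertex this has probability at most $(e/4)^d\le e^{-d/3}$. A breadth-first exploration that stops at the first such vertex examines at most $N$ vertices. So the products sum to a number between $1-Ne^{-d/3}$ and $1$, and~\eqref{eq:Q1} follows from~\eqref{eq:small}.

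We turn to~\eqref{eq:Q2}, and fix one of the models. Given the labels and $g$, the pattern $\tau$ occurs with probability
\[
\prod_{(u,v)\in\tau}\mu_{uv}\cdot\exp\Bigl(-\frac dn\sum_{\{v,w\}\cap J\ne\emptyset}W_{vw}\Bigr),
\]
where the sum is over unordered pairs of distinct vertices. Condition on $g$ and on the labels of the vertices of $\tau$. Each $W_{vw}$ with $v\in J$ and $w\notin\tau$ has conditional mean $1$. By Jensen's inequality, these pairs together contribute a factor whose conditional mean is at least $e^{-d|J|}$. The other pairs contribute a factor of at least $1-Y$, where $Y=\frac dn\sum W_{vw}$ and the sum is over all pairs of vertices of $\tau$. Hence
\[
Q(\tau)-\pi_i(\tau)\le e^{-d|J|}\,\E\Bigl[Y\prod_{(u,v)\in\tau}\mu_{uv}\Bigr].
\]
The right-hand side is non-negative. Its sum over the orientations of $\sigma$ is $Q(\sigma)\,\E_\sigma Y$, where $\E_\sigma$ refers to the Markov chain of labels with density $\prod_{\{u,v\}\in\sigma}W_{uv}$.

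Under this chain, the joint density of the labels of two distinct vertices $v,w$ is obtained from $W$ by applying the transition operator to one argument, zero or more times. This operator is a contraction in $L^2$. So the Cauchy--Schwarz inequality and~\eqref{eq:K} give $\E_\sigma W_{vw}\le\E W_{vw}^2\le2\cdot4^k$. There are at most $N^2/2$ pairs, and therefore $\E_\sigma Y\le d\,4^kN^2/n\le\gamma$. Together with~\eqref{eq:Q1}, this proves~\eqref{eq:Q2}.\qed
\end{proof}

\subsection{The Lower Bound for Max-Dicut}
It remains to turn the multigraphs into valid inputs, and to combine the lemmas.

\begin{theorem}\label{thm:lower}
Let $T\ge0$, and let $\gamma$, $d$ and $N$ be as in~\eqref{eq:par}. Suppose that $\Delta\ge2d$ and $n\ge N^3$. For every $T$-round randomized \LOCAL{} algorithm, even with shared randomness, there is an orientation $G$ of a simple bipartite $n$-vertex graph of degree at most $\Delta$ such that $\ALG(G)<(\frac12-\gamma)\OPT(G)$.
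\end{theorem}
\begin{proof}
Call a vertex of $G_i$ \emph{bad} if its degree exceeds $2d$, or if it is joined to some vertex by two or more edges, in any directions. Let $G_i'$ be obtained from $G_i$ by deleting all edges incident to bad vertices. We use the names of the vertices as identifiers. Both $G_0'$ and $G_1'$ are orientations of simple graphs of degree at most $\Delta$, and $G_1'$ is bipartite.

Suppose that a pattern $\tau$ occurs in $G_i$. Then no vertex of $J(\tau)$ is bad, so all edges incident to vertices of depth at most $T$ survive in $G_i'$. These edges and the random bits determine the outputs at both endpoints of the root edge. Hence the algorithm puts the root edge in its dicut with a probability $\alpha(\tau)$ that depends only on $\tau$.

Write $\pi=\min\{\pi_0,\pi_1\}$. The expected number of edges of $G_1$ that are not roots of occurring patterns is at most $M-\sum_\tau\pi_1(\tau)$. By Lemmas~\ref{lem:views} and~\ref{lem:no},
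\begin{align*}
\E\,\ALG(G_1')&\le\sum_\tau\alpha(\tau)\pi_1(\tau)+M-\sum_\tau\pi_1(\tau)\\
&\le\sum_\tau\alpha(\tau)\pi(\tau)+M-\sum_\tau\pi(\tau)\\
&\le\E\,\ALG(G_0')+3\gamma M\\
&\le\E\,\OPT(G_0)+3\gamma M\ \le\ M\bigl(\tfrac14+9\delta^2+8\gamma\bigr).
\end{align*}
Roots of occurring patterns are never deleted, so at most $3\gamma M$ edges of $G_1$ are deleted in expectation. By Lemma~\ref{lem:yes},
\[
M\bigl(\tfrac12+\tfrac18\delta\sqrt\eta-4\gamma\bigr)\le\E\,\OPT(G_1')\le M.
\]
Recall that $\delta=\sqrt\eta/288$ and $\eta\ge10^6\gamma$. We obtain
\[
\E\Bigl[\bigl(\tfrac12-\gamma\bigr)\OPT(G_1')-\ALG(G_1')\Bigr]\ge M\Bigl(\frac{\delta\sqrt\eta}{16}-9\delta^2-11\gamma\Bigr)=M\Bigl(\frac\eta{9216}-11\gamma\Bigr)>0.
\]
Thus some outcome of $G_1'$ is as required.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
In~\eqref{eq:par}, both $\log(1/\gamma)$ and $\log(2d)$ are $O(T+1)$, and $\log(N^3)=O((T+1)^2)$. Let $T=\lfloor cL\rfloor$ for a small absolute constant $c>0$. If $L$ is large enough, then $\eps\le\gamma$, $\Delta\ge2d$ and $n\ge N^3$. Theorem~\ref{thm:lower} shows that $T$ rounds do not suffice.

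For the upper bound, Theorem~\ref{thm:half} suffices unless $L=\log(1/\eps)$. In that case we run Distributed Gradient Ascent for $T=\lceil L\rceil$ steps, and round its output. By Theorem~\ref{thm:grad}, the ratio is at least $\frac12-2^{-T-2}$. As in the proof of Theorem~\ref{thm:half}, we send only multiples of $2^{-2T-8}$. This takes $O(T)=O(\log n)$ bits per message, and it loses at most $2^{-T-8}m\le2^{-T-6}\OPT$. The final ratio is at least $\frac12-2^{-T}\ge\frac12-\eps$.\qed
\end{proof}

\begin{remark}
The $\Omega(L)$ bound also holds for algorithms that meet their round bound only with probability $1-1/n$. Stopping such an algorithm on time loses at most $\OPT/n\le\gamma\OPT/2$. However, it does not hold for the \emph{expected} number of rounds when randomness is shared. Indeed, Lemmas~\ref{lem:proxy} and~\ref{lem:step} give $\sum_{t\ge1}2^{-t}F(y^t)\ge\OPT/2$ by telescoping. So the vertices may stop at a common geometrically distributed time, as in~\cite{EN}.
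\end{remark}

\end{document}
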